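# Never Asking About a Dominated Response: Near-Optimal Preference Elicitation on the Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A *preference cone* records what a user's past comparisons imply, and cone-guided alignment saves annotation by not querying responses that the cone shows to be dominated. This filter has a side effect: a response that loses once can never be shown again. It thus rules out sorting, on which the best known worst-case guarantees for searching a pool rely. We ask how much the filter costs. For $N$ responses with $d$ known scores and a noiseless linear user, we find an $\varepsilon$-best response with $d\cdot\mathrm{polylog}(N/\varepsilon)$ comparisons, each between two currently Pareto-optimal responses. The best general bound we know of under this restriction was linear in $N$. If Pareto optimality is required only up to a gap of $\varepsilon$, then $d\cdot\mathrm{polylog}(d/\varepsilon)$ comparisons suffice for every $N$. This is optimal up to logarithmic factors and improves on the $\widetilde O(d^2)$ bound known for unrestricted comparisons. In contrast, a recently proposed rule that selects the strongest unresolved trade-off can need $e^{\Omega(d)}$ comparisons.

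## 1 Introduction

Personalizing a language model requires human comparisons, which are expensive, while attributes such as correctness and clarity can be scored cheaply. Z.-Y. Zhang et al. (2026) exploit this difference in MPG-DPO. Their method forms a cone from the score differences of past comparisons, removes responses dominated under that cone, and queries the remaining pair with the strongest two-sided disagreement. Their analysis counts a query on a dominated response as wasted and shows that such queries become rare. It makes no claim about how many queries are needed to reach a good response.

Work on that second question falls into two groups. Candidate-based methods draw their questions from the responses still in contention, but their general worst-case guarantee is linear in the pool size (Xie et al., 2019). Inference-based methods need only $\widetilde O(d\log N)$ comparisons (G. Zhang et al., 2023; Cohen-Addad et al., 2025). They sort a random sample and use the resulting long chain to eliminate much of the pool.

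Sorting repeatedly compares responses that have already lost, and every such response is dominated. The queries that the cone filter treats as wasted are therefore the ones behind the best guarantees. This leads to our question: *can a learner that never queries a dominated response still find a good one with few comparisons?*

We show that it can, at only a polylogarithmic cost in the worst case. The learner predicts a ranking and *audits* it with sparse random queries. A convex barrier sets the query probabilities so that undetected errors are small relative to the total utility variation of a prefix of the ranking. Each audit either sets the best response aside for later or shrinks the variation ahead of it by a constant factor. After logarithmically many audits, everything not set aside can be replaced by the first entry of the ranking. No long chain of comparisons is needed.

## 2 Preliminaries

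This section fixes the feedback model and the cone notation.

### 2.1 Pairwise Preference Elicitation

We identify each response with its known score vector. The pool is a set $X\subset[0,1]^d$ of size $N\ge2$, with $d\ge2$. The user has an unknown vector $w^*$ with $\|w^*\|_1\le1$ and utility $u(x)=\langle w^*,x\rangle$. A query on two responses reveals which has the larger utility.

**Assumption 1 (No ties).** Distinct responses have distinct utilities.

Let $x^*$ be the best response. A response $x$ is *$\varepsilon$-best* if $u(x)\ge u(x^*)-\varepsilon$. We write $z_+=\max\{z,0\}$.

### 2.2 Preference Cone

**Definition 1 (Preference cone).** Let $C_0$ be a finitely generated cone on which $\langle w^*,\cdot\rangle\ge0$. It represents earlier feedback and may be $\{0\}$. The cone $C_t$ is generated by $C_0$ and the winner-minus-loser differences of the first $t$ queries. Its dual is $C_t^*=\{w:\langle w,a\rangle\ge0\text{ for all }a\in C_t\}$.

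**Definition 2 (Dominance and gap).** At time $t$, response $y$ *dominates* $x$ if $y\ne x$ and $y-x\in C_t$. A response is *Pareto-optimal*, or *live*, if no response in $X$ dominates it. The *preference gap* of $x$ is
$$\Delta_t(x)=\max_{y\in X}\ \min\{\langle w,y-x\rangle:w\in C_t^*,\ \|w\|_1=1\}.$$

These follow the notions of Z.-Y. Zhang et al. (2026), stated without choosing generators of $C_t^*$. Live responses have gap zero. Dominance is permanent and transitive, and a dominator has strictly larger utility. Hence $x^*$ is always live, and every dominated response has a live dominator.

## 3 Our Approach

We state the problem, describe the two components of the algorithm, and then give its guarantees.

### 3.1 Problem Formulation

Given $\varepsilon,\delta\in(0,1/2]$, the learner adaptively queries pairs from the fixed pool and must output an $\varepsilon$-best response with probability at least $1-\delta$. It is *Pareto-restricted* if both responses of every query are live when the query is made. Equivalently, it has zero indicator regret in the sense of Z.-Y. Zhang et al. (2026).

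The basic Pareto-restricted procedure is a **knockout** on a set $A$. Replace each dominated member by a live dominator and merge duplicates. If at least two members remain, compare two, delete the loser, and repeat. This uses fewer than $|A|$ queries and returns a response at least as good as every member of $A$.

Our parameters, whose constants are not optimized, are
$$\kappa=1296,\qquad H=\lceil1+\ln N\rceil,\qquad M=5dH,\qquad T=4\kappa^2HM,$$
$$J=\lceil\log_2(N/\varepsilon)\rceil,\qquad \delta'=\frac{\delta}{3\kappa HJ},\qquad \lambda=8\kappa H\Big(1+\ln\frac1{\delta'}\Big).$$

### 3.2 Provisional Ranking

**Predicting comparisons.** Let $\mathcal V$ be the set of strict orders on $X$ that are induced by linear functions and agree with all answers so far. The *prediction* for a pair is the majority outcome in $\mathcal V$, with ties broken arbitrarily. An answer is *surprising* if it removes at least a third of $\mathcal V$. Every answer that contradicts the prediction is surprising.

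The orders correspond to regions of $\binom N2$ hyperplanes in $\mathbb R^d$, so initially $|\mathcal V|\le(\binom N2+1)^d\le N^{2d}$. The true order is never removed, and $2/\ln(3/2)<5$. Therefore
$$\text{at most $M$ answers in the entire run are surprising.}\tag{1}$$

A pair is *balanced* if both possible answers would be surprising. On a set with no balanced pair, every prediction is supported by more than two thirds of $\mathcal V$. Any three predictions then hold in a common order, so the predictions on that set form a total order.

**Building a list.** To rank a set $U$, draw $\tau$ uniformly from $\{1,\dots,T\}$. For $t=1,\dots,\tau$:

1. While $U$ contains a balanced pair of live responses, query it.
2. Let $S_t$ list the live members of $U$ in predicted order, best first.
3. If $t<\tau$ and $|S_t|\ge2$, query one pair of positions $i<j$, drawn with probability proportional to $1/(j-i)$.

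The result is the list $S_\tau$.

### 3.3 Auditing the Ranking

An audit examines all pairs of a list but queries few of them. It marks the pairs that appear reversed or can no longer be queried, and it removes the stretches where marks are dense.

**Definition 3 (Crowded intervals).** Let $F$ be a set of pairs of positions $i<j$. An interval $I$ of positions is *crowded* if at least $|I|^2/648$ pairs of $F$ have both ends in $I$. Let $D(F)$ be the union of the crowded intervals, and let $\nu(F)=\sum_{(i,j)\in F}1/(j-i)$.

We use a standard consequence of Borell's lemma (Borell, 1974; Brazitikos et al., 2014, Section 2.4). There is an absolute constant $c_0\ge1$ such that every log-concave probability density $q$ on $\mathbb R^d$ and every $a\ne0$ satisfy
$$\mathbb E_q\exp\Big(\frac{|\langle w,a\rangle|}{c_0\,\mathbb E_q|\langle w,a\rangle|}\Big)\le2.\tag{2}$$

**Algorithm 1: One audit.** The input is a list $S=(x_1,\dots,x_k)$ and a rate $\rho\in(0,1]$.

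Set $F=\emptyset$ and $h(w)=\varepsilon\|w\|_1$. For each pair $i<j$, in order of increasing $j$:

1. If $x_i$ or $x_j$ is dominated, add $(i,j)$ to $F$ and skip the remaining steps for this pair.
2. Set $a=(x_i-x_j)/(j-i)^2$ and add $|\langle w,a\rangle|$ to $h(w)$. Let $\sigma$ be the mean of $|\langle w,a\rangle|$ under the density proportional to $e^{-h}$.
3. Record the prediction, then query the pair with probability
$$p=\min\Big\{1,\ \lambda\big(c_0\sigma+N^{-2}\big)+\frac{\rho}{j-i}\Big\}.$$
4. Add $(i,j)$ to $F$ if $x_j$ wins. Use the answer if the pair was queried and the prediction otherwise.
5. If $p<1$, the prediction was $x_i$, and a query returned $x_j$, add $(\lambda/p)\langle w,a\rangle$ to $h(w)$. Call this event a *catch*.

Finally, remove the positions in $D(F)$ from $S$ and renumber the rest in order. The removed responses are *deferred*.

At the unknown point $w^*$, Step 2 adds the size of a weighted utility difference to $h$, and Step 5 subtracts an importance-weighted error. The choice of $p$ keeps $h$ nonnegative everywhere. This lets ordinal answers control the magnitudes of errors.

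**Algorithm 2: Pareto-restricted elicitation.**

1. Let $U$ be the set of live responses, and let $A=\emptyset$.
2. While $n=|U|>4\kappa M$, run an *epoch*:
   - Build a list $S$ from $U$ as in Section 3.2.
   - Apply Algorithm 1 to $S$ successively $J$ times, with $\rho=4\kappa M/n$.
   - If $S$ is nonempty, add its first entry to $A$.
   - Replace $U$ by the set of live responses deferred in this epoch.
3. Return the result of a knockout on $A\cup U$.

### 3.4 Theoretical Analysis

**Theorem 1.** *Let $L=\ln(N/\varepsilon)$. Under Assumption 1, for every pool and initial cone, Algorithm 2 is Pareto-restricted and returns an $\varepsilon$-best response with probability at least $1-\delta$. Its expected number of queries is*
$$O\big(dL^4\log(L/\delta)\big).$$

Large pools can first be thinned, again without querying a dominated response.

**Proposition 1 (Thinning).** *A deterministic Pareto-restricted procedure makes at most $10d\ln(36d/\varepsilon)$ queries and returns a set $X'$ of at most $37d/\varepsilon$ live responses with the following property. If $C$ is the resulting cone, then every $y\in X$ has a representative $z\in X'$ such that*
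$$\langle w,z\rangle\ge\langle w,y\rangle-\varepsilon/2\qquad\text{for all }w\in C^*\text{ with }\|w\|_1\le1.\tag{3}$$

**Theorem 2.** *Let $L'=\ln(d/\varepsilon)$. Thin the pool, then run Algorithm 2 with pool $X'$ and accuracy $\varepsilon/2$. With probability at least $1-\delta$, the output is $\varepsilon$-best in $X$. For every $N$, the expected number of queries is*
$$O\big(d(L')^4\log(L'/\delta)\big).$$
*Each queried response has never lost a comparison, is undominated among the responses still retained, and has preference gap at most $\varepsilon/2$ in the full pool.*

**Remark 1.** The unrestricted bound of G. Zhang et al. (2023) is $O(d\log^2(d/\varepsilon)\log N)$. Rounding the pool to a net makes it independent of $N$, at order $d^2\,\mathrm{polylog}(d/\varepsilon)$. Theorem 2 saves a factor of $d$, up to logarithms, while showing no loser twice. For unrestricted queries, the same saving follows from Proposition 1 combined with their algorithm. The audits are what make the restriction possible.

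The proofs are in Appendix A.

## 4 Lower Bounds

We now show that the dependence on $d$ cannot be improved, and that the choice of pair within the Pareto set is essential.

### 4.1 Arbitrary Learners

The pool of $d$ standard basis vectors already requires $\Omega(d)$ queries, since a user close to a hidden basis vector poses an unstructured search. For large pools we have the familiar packing bound (cf. Nanongkai et al., 2012), which we verify in our normalization.

**Proposition 2.** *For $\varepsilon\le2^{-11}$, there is a pool on which every learner, restricted or not, that succeeds with probability at least $2/3$ for all users makes $\Omega(d\log(1/\varepsilon))$ expected queries for some user.*

### 4.2 The Trade-off Selection Rule

With known scores, the confidence widths in MPG-DPO vanish. Its rule then queries a retained pair maximizing
$$\min\Big\{\max_k\langle w_k,x-y\rangle,\ \max_k\langle w_k,y-x\rangle\Big\},\tag{4}$$
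where the $w_k$ generate $C_t^*$ and have unit $\ell_1$ norm.

**Theorem 3.** *Let $K=\lfloor e^{(d-1)/100}\rfloor$. There are a pool of $2K$ responses, an initial cone with $2(d-1)$ generators, and $K$ users with the following property. If the user is chosen uniformly and $t$ queries are selected by (4), then any output computed from the answers is $\frac1{20}$-best with probability at most $(t+1)/K$.*

On the same instance, Proposition 1 followed by a knockout is deterministic and Pareto-restricted, and it succeeds in $O(d\log d)$ queries. Theorem 3 is a worst-case statement about a fixed pool and does not address the rule's empirical performance on freshly sampled pools. Both lower bounds are proved in Appendix B.

## 5 Related Work

**Cone-guided elicitation.** Eliminating alternatives with cones built from comparisons is classical in multicriteria decision making (Korhonen et al., 1984). Xie et al. (2019) ask about remaining candidate tuples and obtain a logarithmic bound for $d=2$, but their general worst-case bound is linear in $N$. Our question comes from the indicator regret of Z.-Y. Zhang et al. (2026), which makes avoiding dominated responses an explicit objective.

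**Optimization with comparisons.** With synthetic items, $O(d\log(d/\varepsilon))$ queries suffice (Nanongkai et al., 2012). For real items, G. Zhang et al. (2023) and Cohen-Addad et al. (2025) adapt the inference dimension of Kane et al. (2017). These are the closest earlier guarantees. Zilberstein et al. (2026) add a cutting-plane warm start and retain a bound quadratic in $d$. All three sort a sample. Differences between their normalizations and ours change $\varepsilon$ by factors polynomial in $d$.

**Borrowed techniques.** Our predictor is the halving algorithm (Littlestone, 1988) on the linear orders counted by Jamieson and Nowak (2011). The audit combines importance-weighted querying (Beygelzimer et al., 2009) with a barrier in the spirit of spectral sparsification and online row sampling (Batson et al., 2012; Cohen et al., 2016). Those barriers control quadratic forms, whereas ours controls the $\ell_1$ mass of mispredicted signs. Removing crowded intervals follows ideas from monotonicity testing and reliable spanners (Ergün et al., 2000; Buchin et al., 2020). Thinning uses an enlarged knowledge set and a cross-section estimate, as in Gollapudi et al. (2021).

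## 6 Conclusion

A learner that never queries a dominated response can find a near-best response with a number of comparisons linear in the score dimension, up to logarithmic factors. Selecting the strongest unresolved trade-off does not achieve this. Our results concern query counts with exact scores and noiseless answers, and we make no claim about running time. We have not determined the optimal logarithmic factors, or whether the gap in Theorem 2 can be replaced by exact Pareto optimality without dependence on $N$.

## Appendix A. Proofs of the Upper Bounds

For a list $(x_1,\dots,x_k)$, write $f_i=u(x_i)$. Note that $|f_i-f_j|\le1$ and $\sum_{i<j}1/(j-i)\le kH$.

### A.1 Technical Lemmas

**Lemma 1 (Audit).** *Algorithm 1 is well defined. Conditionally on the history before it starts, the following hold.*

*(i) Its expected number of queries is at most $\lambda c_0\big(d\ln(N^4/\varepsilon)+M\big)+\lambda+\rho kH$.*

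*(ii) For each fixed $t\le k$, with probability at least $1-\delta'$,*
$$\sum_{i<j\le t,\ (i,j)\notin F}\frac{(f_j-f_i)_+}{(j-i)^2}\le\frac{B}{4\kappa H},\qquad\text{where }B=\varepsilon+\sum_{i<j\le t}\frac{|f_i-f_j|}{(j-i)^2}.$$

**Proof of Lemma 1.** The function $h$ is always finite, convex and positively homogeneous. Put $Z(h)=\int_{\mathbb R^d}e^{-h}$, which initially equals $(2/\varepsilon)^d$.

Suppose $Z$ is finite before Step 2. It remains finite afterwards, and the normalized density $q\propto e^{-h_{\rm new}}$ is log-concave. Jensen's inequality gives
$$Z(h_{\rm old})/Z(h_{\rm new})=\mathbb E_qe^{|\langle w,a\rangle|}\ge e^\sigma.\tag{5}$$
If $p<1$, then $\lambda/p\le1/(c_0\sigma)$. So (2) gives, whether or not a catch occurs,
$$Z\big(h_{\rm new}+(\lambda/p)\langle\cdot,a\rangle\big)\le2Z(h_{\rm new}).\tag{6}$$
By induction, $Z$ stays finite. A continuous positively homogeneous function with finite $Z$ is nonnegative, since otherwise it would be negative on an open cone. Thus $h$ is always nonnegative, and so is the function on the left of (6).

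(i) There are at most $N^2/2$ pairs, each with $\|a\|_\infty\le1$, and every catch has $\lambda/p\le N^2$. Hence $h(w)\le N^4\|w\|_1$ and $Z(h)\ge(2/N^4)^d$ throughout. By (1), there are at most $M$ catches. Multiplying (5) and (6) along the run yields
$$\sum\sigma\le d\ln(N^4/\varepsilon)+M\ln2.$$
The expected number of queries is $\mathbb E\sum p$, which gives (i).

(ii) Consider the pairs with $j\le t$, which are processed first. While they are processed,
$$0\le h(w^*)\le B-\sum_{\text{catches so far}}\frac\lambda p|\langle w^*,a\rangle|.\tag{7}$$
Call such a pair *exposed* if it is not skipped, $p<1$, the prediction is $x_i$, and $f_j>f_i$. This is determined before the coin in Step 3 is tossed. An exposed pair is caught exactly when it is queried.

For an exposed pair, set $y=\lambda|\langle w^*,a\rangle|/(pB)$, and let $\chi$ indicate a query. Evaluating the nonnegative function in (6) at $w^*$ shows that $y\le1$. By (7), $\sum\chi y\le1$, where the sum is over exposed pairs.

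Since $1-e^{-y}\ge y/2$ on $[0,1]$, the conditional mean of $e^{-\chi y}$ is at most $e^{-py/2}$. Therefore $\exp\sum(py/2-\chi y)$ is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta'$,
$$\frac\lambda B\sum_{\rm exposed}|\langle w^*,a\rangle|=\sum py\le2\Big(1+\ln\frac1{\delta'}\Big).$$
A pair outside $F$ with $f_j>f_i$ was neither skipped nor queried, and its prediction was $x_i$. It is therefore exposed. Substituting the value of $\lambda$ proves (ii). ∎

**Lemma 2 (Crowded intervals).** *Let $F$ be any set of pairs of positions.*

*(i) If every pair of $F$ has an end in a set $E$ or belongs to a set of pairs $F'$, then $|D(F)|\le\kappa\big(|E\cap D(F)|+\nu(F')\big)$.*

*(ii) If positions $a<b$ lie outside $D(F)$, then*
$$(f_b-f_a)_+\le\frac\kappa2\sum_{a\le i<j\le b,\ (i,j)\notin F}\frac{(f_j-f_i)_+}{(j-i)^2}.$$

**Proof of Lemma 2.** (i) Let $F'[I]$ be the pairs of $F'$ inside $I$. A crowded interval satisfies
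$$|I|^2/648\le|E\cap I|\,|I|+|F'[I]|\le|I|\big(|E\cap I|+\nu(F'[I])\big).$$
Choose a minimal family of crowded intervals covering $D(F)$. Each position, and hence each pair, lies in at most two of them. Divide the inequality by $|I|$ and sum over this family.

(ii) Cut $[a,b]$ into two intervals whose sizes differ by at most one. Keep cutting the part containing $a$ and the part containing $b$ in the same way, until both are singletons. This partitions $[a,b]$ into blocks, starting with $\{a\}$ and ending with $\{b\}$.

Two consecutive blocks were separated by the cut of an interval $I$ containing $a$ or $b$, and each arises from $I$ by at most two cuts. A cut leaves at least a third of an interval on each side. Both blocks therefore have size at least $|I|/9$.

We may assume $f_b>f_a$. Fix $r\in[f_a,f_b)$, and call a position $i$ *high* if $f_i>r$. Take the first block in which at least half the positions are high, together with its predecessor. These two blocks supply at least $|I|^2/324$ pairs $i<j$ with $f_i\le r<f_j$.

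The interval $I$ contains $a$ or $b$, so it is not crowded. At least $|I|^2/648$ of these pairs thus lie outside $F$, and
$$\sum_{a\le i<j\le b,\ (i,j)\notin F}\frac{\mathbb I\{f_i\le r<f_j\}}{(j-i)^2}\ge\frac1{648}.$$
Integrating over $r$ proves (ii). ∎

**Lemma 3 (Contraction).** *For a list $S$ with $x_t=x^*$, let $R(S)=\sum_{i<t}|f_{i+1}-f_i|$. Suppose an audit satisfies Lemma 1(ii) for this $t$ and returns a list $S'$ that still contains $x^*$. Then $R(S')\le(R(S)+\varepsilon)/4$.*

**Proof of Lemma 3.** Each step $(l,l+1)$ is spanned by at most $g$ pairs with $j-i=g$. The triangle inequality therefore gives $B\le\varepsilon+HR(S)$.

Let $i_1<\dots<i_m=t$ be the surviving positions up to $t$. Then
$$R(S')=(f_{i_1}-f_t)+2\sum_{l<m}(f_{i_{l+1}}-f_{i_l})_+.$$
The first term is nonpositive because $x_t$ is the best response. Apply Lemma 2(ii) to each term of the sum. The sets of pairs involved are disjoint, so Lemma 1(ii) gives
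$$R(S')\le\kappa\cdot\frac{B}{4\kappa H}\le\frac{\varepsilon+R(S)}4.\qquad∎$$

**Lemma 4 (Progress).** *Conditionally on the history, an epoch that starts with $|U|=n$ ends with a set $U'$ satisfying $\mathbb E|U'|\le(1-\alpha)n$, where $\alpha=1/(2\kappa+2)$.*

**Proof of Lemma 4.** Let $G_t$ be the set of pairs $i<j$ in $S_t$ with $f_i<f_j$. Imagine running all $T$ rounds of Section 3.2, including the last random query, and drawing $\tau$ afterwards. This does not change the law of $S_\tau$.

The random query of round $t$ contradicts the prediction with conditional probability at least $\nu(G_t)/(nH)$. By (1),
$$\mathbb E\nu(G_\tau)\le nHM/T=n/(4\kappa^2).$$
Let $E_0$ be the responses at positions in $D(G_\tau)$. Lemma 2(i), with $E=\emptyset$ and $F'=F=G_\tau$, gives $\mathbb E|E_0|\le n/(4\kappa)$. By Lemma 2(ii), the members of $S_\tau$ outside $E_0$ are in their true order.

Let $F'_r$ be the unskipped pairs whose prediction is wrong in audit $r$. Each such pair is queried with probability at least $\rho/(j-i)$, and the answer is then surprising. Again by (1),
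$$\mathbb E\sum_{r\le J}\nu(F'_r)\le M/\rho=n/(4\kappa).$$

Let $E_1$ be the members of $U$ that are dominated when the epoch ends. Every pair marked in audit $r$ has an end in $E_0\cup E_1$ or belongs to $F'_r$. The sets deferred by different audits are disjoint. Summing Lemma 2(i) over the audits bounds the number of deferred responses by $\kappa|E_1|+Y$, where
$$Y=\kappa|E_0|+\kappa\sum_r\nu(F'_r),\qquad\mathbb EY\le n/2.$$
Members of $U'$ are deferred and live, so
$$|U'|\le\min\{n-|E_1|,\ \kappa|E_1|+Y\}\le\frac{\kappa n+Y}{\kappa+1}.$$
Taking expectations proves the lemma. ∎

### A.2 Proof of Theorem 1

Every query is between live responses by construction.

**Number of epochs.** By Lemma 4 and Markov's inequality, epoch $s+1$ starts with probability at most $\min\{1,Ne^{-\alpha s}\}$. The expected number of epochs is thus at most $1+(1+\ln N)/\alpha\le3\kappa H$.

**Correctness.** In each audit whose input contains $x^*$, apply Lemma 1(ii) at the position of $x^*$. The probability that any of these applications fails is at most $\delta'$ times the expected number of audits, hence at most $\delta$. Suppose none fails.

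The response $x^*$ starts in $U$ and is always live. If it is deferred in every epoch, it enters the final knockout and is returned. Otherwise it survives all $J$ audits of some epoch. The initial list of that epoch has $R\le N$, so by Lemma 3 its final list satisfies
$$R\le N4^{-J}+\varepsilon/3\le\varepsilon^2/N+\varepsilon/3\le\varepsilon.$$
The first entry of that list is therefore $\varepsilon$-best. It is added to $A$, and the knockout returns a response at least as good.

**Queries.** Balanced pairs account for at most $M$ queries in total. Each epoch makes at most $T=O(dL^2)$ further queries to build its list.

We have $\lambda=O(L\log(L/\delta))$, and $\rho k\le4\kappa M$ in every audit. By Lemma 1(i), an audit costs $O(dL^2\log(L/\delta))$ expected queries. There are $J=O(L)$ audits per epoch and $O(L)$ epochs in expectation. The knockout costs at most $4\kappa M$ plus the number of epochs. The total is $O(dL^4\log(L/\delta))$. ∎

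### A.3 Proof of Proposition 1

Set $\xi=\varepsilon/(18d)$ and start with $W=\{w:\|w\|_1\le2\}$. Repeat the following while possible:

1. Choose two live responses whose difference $a$ is such that each of $\{\langle w,a\rangle>\xi\}$ and $\{\langle w,a\rangle<-\xi\}$ contains at least a tenth of the volume of $W$.
2. Query them, orient $a$ as winner minus loser, and intersect $W$ with $\{\langle w,a\rangle\ge-\xi\}$.

Each query multiplies the volume by at most $0.9$. Since $\|a\|_\infty\le1$, the body $W$ always contains the $\ell_1$ ball of radius $\xi$ around $w^*$. There are therefore at most $10d\ln(2/\xi)$ queries.

Let $c$ be the centroid of the final $W$. Consider two live responses whose difference $a$ satisfies $|\langle c,a\rangle|\le\xi$, and let $Y=\langle w,a\rangle$ for $w$ uniform in $W$. Because the loop has stopped, we can choose the sign of $a$ so that $\Pr(Y<-\xi)<1/10$.

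Grünbaum's theorem (1960) states that a half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Hence $\Pr(Y\le\xi)\ge1/e$, and so $\Pr(|Y|\le\xi)>1/4$.

Let $\omega$ be the length of the range of $Y$. Over any section orthogonal to $a$, the body $W$ contains the two cones whose apexes minimize and maximize $Y$. Comparing their volume with that of $W$ shows that the density of $Y$ is at most $d/\omega$. Thus $1/4\le2\xi d/\omega$, which gives $\omega\le8d\xi$ and
$$|\langle w,a\rangle|\le9d\xi=\varepsilon/2\qquad\text{for every }w\in W.\tag{8}$$

The values $\langle c,x\rangle$ lie in an interval of length at most $2$. Split it into at most $2/\xi+1\le37d/\varepsilon$ intervals of length at most $\xi$. Let $X'$ contain one live response from each interval that has one.

Given $y\in X$, pass to a live dominator if $y$ is dominated, and then to the representative $z$ of its interval. Every $w\in C^*$ with $\|w\|_1\le1$ lies in $W$, so (8) gives (3). ∎

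### A.4 Proof of Theorem 2

By (3), the best response in $X'$ is $(\varepsilon/2)$-best in $X$. If $|X'|=1$, return it. Otherwise the accuracy and query bounds follow from Theorem 1 with $N\le37d/\varepsilon$ and initial cone $C$.

Thinning queries only live responses. A response $x$ queried later was live when thinning ended and is still undominated within $X'$, so it has never lost.

Suppose its gap under the current cone $C_t\supseteq C$ exceeded $\varepsilon/2$, with witness $y$. By (3), the representative $z\in X'$ of $y$ would satisfy $\langle w,z-x\rangle>0$ for all nonzero $w\in C_t^*$. Then $z\ne x$ and $z-x\in C_t^{**}=C_t$, a contradiction. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 2

Let $k=\lfloor d/2\rfloor\ge d/3$ and $q=\lfloor(2\varepsilon)^{-1/2}\rfloor\ge32$. A greedy construction gives a code $\mathcal C\subset\mathbb Z_q^k$ with Hamming distance at least $k/2$ and size at least $q^k/(2^kq^{k/2})\ge q^{k/4}$.

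For $\phi\in\mathcal C$, let $g_\phi\in\mathbb R^d$ list the pairs $(\cos(2\pi\phi_l/q),\sin(2\pi\phi_l/q))$, padded with a zero if $d$ is odd. Take responses $x_\phi=(\mathbf 1+g_\phi)/2$ and users $w_\phi=g_\phi/d$. Since $1-\cos(2\pi/q)\ge8/q^2$, distinct codewords satisfy
$$\langle w_\phi,x_\phi-x_\psi\rangle\ge\frac{2k}{dq^2}>\varepsilon.$$
Perturb the users slightly to remove ties. A successful learner must identify $\phi$.

If the learner makes at most $Q$ expected queries for each user, stopping it after $6Q$ queries leaves success probability at least $1/2$. With its randomness fixed, it then has at most $2^{6Q}$ possible outputs. Averaging over $\phi$ gives $2^{6Q}\ge|\mathcal C|/2$, which proves the claim. ∎

### B.2 Proof of Theorem 3

**Construction.** Let $m=d-1$. By Hoeffding's inequality, two independent uniform sign vectors have $|\langle v,v'\rangle|\ge m/5$ with probability at most $2e^{-m/50}$. A union bound yields $v_1,\dots,v_K\in\{\pm1\}^m$ with $|\langle v_i,v_j\rangle|<m/5$ for all $i\ne j$.

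Let $C_0$ be generated by $e_l$ and $\mathbf 1/m-e_l$ for $l\le m$. Its dual is $\{w:0\le w_l\le\langle w,\mathbf 1\rangle/m\text{ for }l\le m\}$. This lies in the nonnegative orthant, and its vectors of unit $\ell_1$ norm are exactly
$$w(s)=\frac1{2m}\Big(1+s_1,\ \dots,\ 1+s_m,\ m-\sum_ls_l\Big),\qquad s\in[-1,1]^m.$$
The maxima in (4) therefore equal the maxima over all $w(s)$ consistent with the answers.

For a sign vector $v$, put $g(v)=2(v,0)-\frac1m(\sum_lv_l)\mathbf 1\in[-3,3]^d$. Then $\langle w(s),g(v)\rangle=\langle s,v\rangle/m$. The pool consists of
$$y_i=\tfrac12\mathbf 1-\tfrac18g(v_i),\qquad z_i=\tfrac12\mathbf 1+\tfrac18\big(g(v_i)-\tfrac25\mathbf 1\big),\qquad i\le K,$$
all of which lie in $[0,1]^d$. After subtracting $1/2$ and multiplying by $8$, their utilities under $w(s)$ are
$$y_i:\ -\frac{\langle s,v_i\rangle}m,\qquad z_i:\ \frac{\langle s,v_i\rangle}m-\frac25.$$
We use these rescaled values below.

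User $j$ has $s=v_j$. For this user, $z_j$ has value $3/5$ and every other response has value below $1/5$. Thus $z_j$ is the only $\frac1{20}$-best response in the original units. The user also strictly prefers $y_i$ to $z_i$ for every $i\ne j$. A small perturbation within the cube removes ties and preserves these facts.

**Behavior of the rule.** Suppose the queries so far were $(y_i,z_i)$ for $i$ in a set $I$ with $|I|<K$, and $y_i$ won each time. The consistent vectors are those with $\langle s,v_i\rangle\le m/5$ for all $i\in I$. They include $\pm v_j$ for every $j\notin I$. There are three kinds of pairs.

- For $j\notin I$, response $z_j$ is the unique best at $s=v_j$, and $y_j$ is the unique best at $s=-v_j$. Both are live, and the pair has score $\min\{8/5,12/5\}=8/5$ in (4).
- For $i\in I$, the pair $(y_i,z_i)$ has score at most $0$.
- For responses with different indices $i\ne j$, the utility difference is $\langle s,\pm v_i\pm v_j\rangle/m$ plus a constant. In one orientation this constant is nonpositive. The score is therefore at most $\max_\pm\|v_i\pm v_j\|_1/m<6/5$.

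The rule thus queries a new pair $(y_j,z_j)$, however ties are broken.

Assume $t<K$, since otherwise the claim is trivial, and fix all randomness of the learner. Consider the transcript of length $t$ in which the $y$-response always wins. Every user whose index is not among the $t$ queried produces this transcript, and its output is $\frac1{20}$-best for at most one of them. The learner therefore succeeds for at most $t+1$ users. Averaging over its randomness completes the proof. ∎
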